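# THE LEAST LIPSCHITZ MODULUS IN TCHEBYCHEFF APPROXIMATION VIA NODE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the Lipschitz modulus of the optimal set mapping can be for the linear semi-infinite program of uniform approximation. Data and approximants carry the supremum norm, and the nominal function is continuous and lies outside the approximating space. For trigonometric polynomials of degree at most $n\ge2$, the least modulus is exactly $\frac1{n+1}\sum_{i=1}^{n+1}\cot\frac{(2i-1)\pi}{4n+4}$. It is attained if and only if the error has precisely $2n+2$ extreme points and they are equally spaced. For algebraic polynomials on an interval, the infimum is $\frac2\pi\log n+O(1)$. The proofs deform the critical values of the polynomial that vanishes at an alternant. They also show that, for $n\geq 2$, equally spaced points form the only optimal norming sets of size $2n+2$ for trigonometric polynomials of degree at most $n$.

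**Mathematics Subject Classification.** 90C34, 90C31, 41A50, 42A10.

**Keywords and phrases.** Semi-infinite programming, Lipschitz modulus, best uniform approximation, norming sets.

## 1. INTRODUCTION

The purpose of this paper is to obtain sharp lower bounds on the sensitivity of best uniform approximation. Our point of departure is the work of Cánovas, Hantoute, López and Parra [4] on convex semi-infinite programs satisfying the extended Nürnberger condition (ENC). They bound the Lipschitz modulus of the optimal set mapping from below by $1/L$, where $L$ is a common Lipschitz constant of the constraints ([4], Prop. 4.1). They also verify ENC for Tchebycheff approximation from a Haar space ([4], Prop. 5.1). We ask how far their lower bound can be raised in this application.

We consider two settings.

- In the *periodic case*, $K=\mathbb R/2\pi\mathbb Z$ and $\mathcal V$ is the space of real trigonometric polynomials of degree at most $n$, with $n\ge1$.
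- In the *algebraic case*, $K=[-1,1]$ and $\mathcal V$ is the space of real polynomials of degree at most $n$, with $n\ge 2$.

For a parameter $h\in C(K)$, the program is
$$P(h):\qquad \operatorname{Inf}\ E\quad\text{s.t.}\quad \pm(q(t)-h(t))\le E,\quad t\in K.$$
The variable $(q,E)\in\mathcal V\times\mathbb R$ is measured by $\max\{\|q\|,|E|\}$, where $\|\cdot\|$ is the supremum norm. Denote the unique solution by $(\Pi h,E(h))$. Since $E(\cdot)$ is 1-Lipschitz and $\Pi(h+q)=\Pi h+q$, the Lipschitz modulus of the optimal set mapping at $h$ is
$$\operatorname{lip}(h)=\limsup_{\substack{h',h''\to h\\ h'\ne h''}}\frac{\|\Pi h'-\Pi h''\|}{\|h'-h''\|}.$$
Here $1/L=1/2$ in every degree.

Our answer involves the Lebesgue constant of $m$ Tchebycheff nodes,
$$\Lambda_m:=\frac1m\sum_{i=1}^m\cot\frac{(2i-1)\pi}{4m}=\frac1m\sum_{i=1}^m\csc\frac{(2i-1)\pi}{2m},$$
which satisfies ([13], Sect. 1.3)
$$\tfrac2\pi\log m+0.96<\Lambda_m\le\tfrac2\pi\log m+1.\tag{1.1}$$
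In the periodic case we prove that
$$\min_{h\notin\mathcal V}\operatorname{lip}(h)=\mu_n:=\begin{cases}3/2,&n=1,\\ \Lambda_{n+1},&n\ge2,\end{cases}$$
and we identify all minimizers. In the algebraic case we prove that the infimum is $\frac2\pi\log n+O(1)$. Both statements are contained in Theorem 4.3.

The relation between the local behavior of $\Pi$ and best approximation on an alternant is well known; see Kroó [11] and Angelos *et al.* [1]. Best approximation on an alternant is a linear projection. Hence the Kharshiladze–Lozinski theorems ([5], Chap. 6) yield logarithmic lower bounds, with leading coefficients $4/\pi^2$ and $2/\pi^2$ in our two cases. Logarithmic bounds for sampling constants can also be found in [12]. For special nodes, this projection was studied by Cheney and Rivlin [6] and Brutman [3]. We claim no priority for its norm at equally spaced nodes (Prop. 4.1), although we include a proof. Our contribution is the matching lower bound for arbitrary alternants.

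The closest sharp results concern Lagrange interpolation. Erdős [8] proved the lower bound $\frac2\pi\log n-O(1)$ for its norm, Vértesi [15] found the constant term, and Tao [14] localized Erdős's bound to subintervals. Kilgore [10] and de Boor and Pinkus [2] characterized the optimal nodes, which are equally spaced in the periodic case [2]. An alternant has one point more than an interpolation set, and this point changes the problem: the periodic optimum drops from $\Lambda_{2n+1}$ to $\mu_n$.

Three ingredients of our method are classical. Working where the node polynomial is largest goes back to Bernstein (*cf.* [14], Thm. 1.13). Differentiating local maxima with respect to the nodes comes from [2,10]. Critical values serve as coordinates in [7].

The paper is arranged as follows. Section 2 bounds the modulus from below by a quantity attached to a node polynomial. Section 3 shows that, when minimizing this quantity, one may make all critical values but one equal in absolute value. Section 4.1 derives the lower bounds, and Section 4.2 proves their sharpness. Section 5 returns to general convex programs and mentions some open questions.

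## 2. NOTATION AND BASIC CONCEPTS

Put $N:=\dim\mathcal V+1\ge4$, $m:=n+1$ and $\sigma_i:=(-1)^{i-1}$. Thus $N=2m$ in the periodic case. We write $T_r$ for the Tchebycheff polynomial of degree $r$.

An *extreme point* of a function is a point where its absolute value is maximal. By the alternation theorem ([5], Chap. 3), for $h\notin\mathcal V$ one has $q=\Pi h$ if and only if $h-q$ has $N$ extreme points with alternating signs. Such a set of points is an *alternant*.

Given a set $X=\{x_1,\dots,x_N\}\subset K$, listed in order, and $f\in C(K)$, there are unique $Q_Xf\in\mathcal V$ and $\lambda\in\mathbb R$ such that
$$f(x_i)=Q_Xf(x_i)+\lambda\sigma_i,\qquad i=1,\dots,N.$$
The operator $Q_X$ is a projection which depends only on the values on $X$. Its norm is continuous in $X$, and
$$\|Q_X\|\ge B(X):=\max\{\|q\|:\ q\in\mathcal V,\ |q|\le1\text{ on }X\}.\tag{2.1}$$
We call $B(X)$ the *norming constant* of $X$.

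**Lemma 2.1.** *If $X$ is an alternant for $h\notin\mathcal V$, then $\operatorname{lip}(h)\ge\|Q_X\|$. Equality holds if $h-\Pi h$ has no extreme point outside $X$.*

*Proof.* Put $r=h-\Pi h$ and $E=E(h)$. We may assume that $r(x_i)=\sigma_iE$. Take $f\neq0$, with its number $\lambda$, and put $\varphi=f-Q_Xf$. For small $s>0$, let $r_s(t)$ be the point nearest to $r(t)$ in the interval
$$[-E-s\lambda-s\varphi(t),\ E+s\lambda-s\varphi(t)].$$
This interval contains $0$, so $|r_s|\le E$. Moreover $r_s(x_i)=\sigma_iE$, and $r_s\to r$ uniformly. For $h_s=\Pi h+r_s$, the alternation theorem gives
$$\Pi h_s=\Pi h,\qquad \Pi(h_s+sf)=\Pi h+sQ_Xf.$$
This proves the inequality.

Suppose now that there are no other extreme points. Functions $h',h''$ near $h$ then have alternants $\{x_i'\}$, $\{x_i''\}$ with $x_i',x_i''$ near $x_i$ and error sign $\sigma_i$. Put
$$\varphi=h'-h''-(\Pi h'-\Pi h''),\qquad \lambda=E(h')-E(h'').$$
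We have $\sigma_i\varphi(x_i')\ge\lambda\ge\sigma_i\varphi(x_i'')$, so $\sigma_i\varphi=\lambda$ at some point between $x_i'$ and $x_i''$. These points form a set $X'$ with $\Pi h'-\Pi h''=Q_{X'}(h'-h'')$. Finally, $X'\to X$ as $h',h''\to h$. $\square$

A *node polynomial* $\omega$ is a trigonometric polynomial of degree $m$ with $N$ distinct zeros on the circle or, in the algebraic case, a polynomial of degree $N$ with $N$ distinct real zeros. Its zeros are the *nodes*.

In the algebraic case we close the real line into a circle by adding $\infty$. If $N$ is odd, we count $\infty$ as an extra, *fictitious* node. In all cases the total number $M$ of nodes is then even.

The nodes divide the circle into open *gaps*. Fix a bounded gap $G_0$, called the *base gap*, and choose the sign of $\omega$ so that $\omega>0$ there. (Every gap is bounded in the periodic case.) Number the nodes $x_1,\dots,x_M$ cyclically, starting from the right endpoint of $G_0$. Let $G_j$ be the gap from $x_j$ to $x_{j+1}$, with indices modulo $M$.

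A bounded gap $G_j$ contains exactly one zero $y_j$ of $\omega'$, and this zero is simple. The *height* of the gap is $v_j:=|\omega(y_j)|$. Unbounded gaps have height $+\infty$. Set $u_i:=1/|\omega'(x_i)|$, so that $\omega'(x_i)=-\sigma_i/u_i$. At a fictitious node we set $u_i:=0$; it imposes no condition on polynomials and contributes nothing to sums weighted by $u_i$.

We treat both cases together by means of the kernel
$$\kappa(x):=\tfrac12\cot\tfrac x2\quad\text{(periodic)},\qquad \kappa(x):=\tfrac1x,\ \ \kappa(\infty):=0\quad\text{(algebraic)}.$$
The function $\kappa(\cdot-z)$ decreases from $+\infty$ to $-\infty$ along the circle cut at $z$. Partial fractions give, for $q\in\mathcal V$,
$$\frac{q(x)}{\omega(x)}=\sum_i\sigma_iu_iq(x_i)\,\kappa(x_i-x),\qquad \sum_i\sigma_iu_iq(x_i)=0.\tag{2.2}$$
By a dimension count, the second equation is the only restriction on the nodal values of $q$.

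Taking $q=1$ shows that the odd and the even nodes each carry half of the total weight $\sum u_i$. As $N\ge4$, any single node carries less than half. Hence there are a non-fictitious node $x_k$ with $1<k<M$, called a *median*, and a vector $\varepsilon$ such that
$$\varepsilon_i=1\ \ (i<k),\qquad |\varepsilon_k|\le1,\qquad\varepsilon_i=-1\ \ (i>k),\qquad\sum_i\varepsilon_iu_i=0.\tag{2.3}$$
Define
$$\beta(\omega):=\max\{q(z):\ z\in\overline{G_0},\ q\in\mathcal V,\ |q|\le1\text{ at the nodes}\}.$$
If $X\subset K$ is the zero set of $\omega$, then $B(X)\ge\beta(\omega)$. Also $\beta(\omega)>1$. Indeed, some element of $\mathcal V$ is positive on $G_0$ and nonpositive elsewhere, and we can add a small multiple of it to $1$.

**Lemma 2.2.** *Let $x_k$ be a non-fictitious node with $1<k<M$. Let $p\in\mathcal V$ satisfy $p(x_i)=\sigma_i$ for $i<k$ and $p(x_i)=-\sigma_i$ for $i>k$. Then*
$$p(z)=\omega(z)\sum_iu_i\,|\kappa(x_i-z)-\kappa(x_k-z)|,\qquad z\in G_0,\tag{2.4}$$
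*and $\beta(\omega)\le\max_{\overline{G_0}}p$. If $x_k$ is a median, equality holds and $p(x_i)=\sigma_i\varepsilon_i$.*

*Proof.* The second equation in (2.2) allows us to subtract $\kappa(x_k-x)$ from each kernel in the first. This gives (2.4) and the inequality. If $x_k$ is a median, it also gives $p(x_k)=\sigma_k\varepsilon_k$, so $p$ is admissible in the definition of $\beta$. $\square$

At the non-fictitious nodes, $\varepsilon$ depends continuously on the weights. Therefore $\beta$ is continuous.

For a bounded gap $G_j$ and $\alpha\in\mathbb R^M$, put
$$S_j(\alpha):=\sum_i\alpha_iu_i\,|\kappa'(x_i-y_j)|.$$
Differentiating (2.2) at $y_j$, for $q=1$ and for the polynomial $p$ of a median, we obtain
$$S_j(\sigma)=0,\qquad S_j(\varepsilon)=p'(y_j)/\omega(y_j).\tag{2.5}$$

## 3. REDUCTION TO NODE POLYNOMIALS WITH EQUAL HEIGHTS

We shall show that raising the low gaps decreases $\beta$ until at most one low gap remains. The derivative of $\beta$ is governed by $S_j(\varepsilon)$, so we first estimate the terms of this sum.

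For a fixed bounded gap $G_j$, write
$$\zeta(x):=\kappa(y_j-x),\qquad\zeta_i:=\zeta(x_i),\qquad U_i:=v_ju_i\zeta'(x_i),\qquad\ell:=\zeta_j-\zeta_{j+1}.$$
Then $\zeta_{j+1}<\zeta_{j+2}<\dots<\zeta_j$ in cyclic order, and $v_jS_j(\alpha)=\sum\alpha_iU_i$. A direct calculation, followed by differentiation in $x'$, gives
$$\frac{\zeta'(x)}{\zeta(x')-\zeta(x)}=\kappa(x'-x)+\kappa(x-y_j),\qquad|\kappa'(x'-x)|=\frac{\zeta'(x)\zeta'(x')}{(\zeta(x')-\zeta(x))^2}.\tag{3.1}$$

**Lemma 3.1.** *In the periodic case, assume that every gap is shorter than $\pi$. Then:*

- (i) $U_j\ge\ell/4$ *and* $U_{j+1}\ge\ell/4$.
- (ii) *If $i\notin\{j,j+1\}$ and $v_{i-1},v_i\ge v_j$, then $U_i\le(\zeta_{i+1}-\zeta_{i-1})/4$.*
- (iii) *If $v_{j+1}\ge v_j$, then $\zeta_{j+2}-\zeta_{j+1}\ge\ell/5$.*

*Proof.* (i) Since $\omega'(y_j)=0$, we have $\sum\zeta_i=0$. Write $\zeta_j=b$ and $\zeta_{j+1}=-rb$, with $b,r>0$. We have
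$$\frac{\omega(x)}{\omega(y_j)}=\rho(x)\prod_i\Big(1-\frac{\zeta_i}{\zeta(x)}\Big),$$
where $\rho(x)=\cos^{2m}\frac{x-y_j}2$ in the periodic case and $\rho=1$ in the algebraic case. Differentiate at $x_j$ and apply $1-t\le e^{-t}$ to the factors with $i\ne j,j+1$. This gives
$$\frac1{U_j}\le\frac{(1+r)e^{1-r}}b=\frac{(1+r)^2e^{1-r}}\ell\le\frac4\ell.$$
The argument for $U_{j+1}$ is symmetric.

(ii) and (iii). We claim that $v_{i-1},v_i\ge v_j$ implies
$$U_i\Big(\frac1{\zeta_{i+1}-\zeta_i}+\frac1{\zeta_i-\zeta_{i-1}}\Big)\le1.\tag{3.2}$$
This is trivial at a fictitious node. Otherwise, by (3.1), the left-hand side equals $v_ju_i(a+a')$, where $a=\kappa(x_{i+1}-x_i)$ and $a'=-\kappa(x_{i-1}-x_i)$.

Suppose that one adjacent gap, say $G_{i-1}$, is unbounded. Then $x_i$ is the smallest zero, $a'\le0$, and $v_i\le|\omega'(x_i)|(x_{i+1}-x_i)=1/(u_ia)$. So (3.2) holds.

Suppose that both adjacent gaps are bounded. Then $a,a'>0$, and the numbers $c_l=\kappa(x_l-x_i)$, $l\ne i$, lie in $[-a',a]$. In the variable $t=1/\kappa(x-x_i)$, factorization gives
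$$u_i|\omega(x)|\le|t|\prod_{l\ne i}|1-c_lt|.$$
The points $y_i$ and $y_{i-1}$ correspond to $t=\tau\in(0,1/a)$ and $t=-\tau'\in(-1/a',0)$. With $\gamma=\sum_{l\neq i} c_l$ and $\psi(\theta)=(1-\theta)e^\theta$, we get
$$u_iv_j\le\tau e^{-\gamma\tau}\psi(a\tau),\qquad u_iv_j\le\tau'e^{\gamma\tau'}\psi(a'\tau').$$
Take the geometric mean with weights $\tau'/(\tau+\tau')$ and $\tau/(\tau+\tau')$, which cancels $\gamma$. The arithmetic-geometric mean inequality and the concavity of $\log\psi$ yield
$$v_ju_i(a+a')\le2\theta\psi(\theta),\qquad\theta=\frac{(a+a')\tau\tau'}{\tau+\tau'}\in(0,1).$$
The function $\theta\psi(\theta)$ is maximal at $(\sqrt5-1)/2$, where it is less than $0.44$. This proves (3.2).

Statement (ii) follows from (3.2) and $1/s+1/s'\ge4/(s+s')$. For $i=j+1$, (3.2) and (i) give $1/(\zeta_{j+2}-\zeta_{j+1})-1/\ell\le4/\ell$, which is (iii). $\square$

Let $\omega^0$ be a node polynomial whose base gap has height $1$ and whose other bounded gaps have heights $v_j^0\le1$. Let $\mathcal C(\omega^0)$ be the class of node polynomials, with a base gap, whose bounded gaps have the same indices as those of $\omega^0$ and satisfy $v_j^0\le v_j\le1$.

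**Theorem 3.1.** *In the periodic case, assume that $\beta(\omega^0)\le\Lambda_m$. Then $\beta$ attains its minimum on $\mathcal C(\omega^0)$. Let $\omega$ be any minimizer, with median $x_k$, and let $J=\{j:v_j<1\}$. Then either $J=\emptyset$ or, after a possible reflection of the variable,*
$$J=\{k\}\quad\text{and}\quad S_k(\varepsilon)\ge0.$$

*Proof.* We divide the argument into four steps.

**Step 1.** *A minimizer exists, and Lemma 3.1 applies to it.*

Normalize by $y_0=0$ in the periodic case. In the algebraic case, move the smallest and largest zeros to $\mp1$ by an affine map. These changes preserve $\beta$ and the heights. The normalized polynomials are bounded by $1$ on $K$. Their critical values alternate in sign and stay away from zero, so any limit still has $N$ distinct zeros. Thus the normalized class is compact, and a minimizer $\omega$ exists.

Suppose, in the periodic case, that a gap has length at least $\pi$. After a translation it contains $(-\pi/2,\pi/2)$, so $\cos x_i\le0$ for all $i$. For $y$ in any other gap,
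$$\sin^2\frac{\pi-y-x_i}2-\sin^2\frac{y-x_i}2=\cos y\cos x_i\ge0,$$
with strict inequality for some $i$. Hence $|\omega(y)|<|\omega(\pi-y)|$. The long gap is therefore strictly the highest, and it must be $G_0$. Testing with $T_{m-1}(1+2\cos x)$ gives
$$\beta(\omega)\ge T_{m-1}(3)\ge1+2(m-1)^2>\Lambda_m,$$
a contradiction.

**Step 2.** *For every $j\in J$,*
$$S_j(\varepsilon)\le0\ \text{ if }j<k,\qquad S_j(\varepsilon)\ge0\ \text{ if }j\ge k.\tag{3.3}$$

The map sending a node polynomial to its critical values has differential $\eta\mapsto(\eta(y_l))_l$, which is onto. The polynomial $\eta(x)=\omega'(x)\kappa(y_j-x)$ vanishes at $y_l$ for $l\ne j$. Its value $\eta(y_j)=-\omega''(y_j)$ has the sign of $\omega(y_j)$. By the implicit function theorem, there is a smooth curve $\omega_s$ through $\omega$, with tangent $\eta$, along which $v_j$ increases and the other heights are constant. It lies in $\mathcal C(\omega^0)$ for small $s\ge0$. Its nodes have initial velocities $\dot x_i=-\kappa(y_j-x_i)$.

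Keep $k$ fixed, let $p_s$ be the polynomial of Lemma 2.2 for $\omega_s$, and put $p=p_0$. Differentiating the interpolation conditions gives $\dot p(x_i)=p'(x_i)\kappa(y_j-x_i)$ for $i\ne k$. Consequently,
$$\dot p(x)=p'(x)\kappa(y_j-x)+S_j(\varepsilon)\,\omega(x)\,[\kappa(x_k-x)-\kappa(y_j-x)].$$
Indeed, the right-hand side has the required $N-1$ values and, by (2.5), no poles. It belongs to $\mathcal V$ because the bracket decays like $e^{-|\operatorname{Im}x|}$ in the periodic case and like $|x|^{-2}$ in the algebraic case.

The maximum of $p_s$ on its base gap is at least $\beta(\omega_s)\ge\beta(\omega)$, with equality at $s=0$. The maximizers of $p$ are interior, since $p=1$ at both endpoints and $\beta(\omega)>1$. By Danskin's formula for the derivative of a maximum, one of them, say $z$, satisfies
$$0\le\dot p(z)=S_j(\varepsilon)\,\omega(z)\,[\kappa(x_k-z)-\kappa(y_j-z)].$$
The bracket is negative for $j<k$ and positive for $j\ge k$. This proves (3.3).

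**Step 3.** *If $J\neq\emptyset$, every lowest gap is adjacent to $x_k$.*

Let $G_j$ be a lowest gap. By Lemma 3.1(i)–(ii) and telescoping,
$$\sum_{i\ne j,j+1}U_i\le\frac{\zeta_j+\zeta_{j-1}-\zeta_{j+2}-\zeta_{j+1}}4<\frac\ell2\le U_j+U_{j+1}.$$
If $j\le k-2$, then $\varepsilon_j=\varepsilon_{j+1}=1$, so $S_j(\varepsilon)>0$. If $j\ge k+1$, we get $S_j(\varepsilon)<0$ in the same way. Both contradict (3.3), so $j\in\{k-1,k\}$.

A reflection exchanges these two possibilities. We assume from now on that $G_k$ is a lowest gap.

**Step 4.** *The set $J$ has no other element.*

Put $e=(\varepsilon-\sigma_k\sigma)/2$ and
$$\mathcal L=\{k-1,k-3,\dots\}\cap[1,M],\qquad\mathcal R=\{k+2,k+4,\dots\}\cap[1,M].$$
Then $e=1$ on $\mathcal L$, $e=-1$ on $\mathcal R$, $e_k\le0$, and all other entries vanish. By (2.2), (2.3) and (2.5),
$$\sum_ie_iu_i=0,\qquad S_j(e)=\tfrac12S_j(\varepsilon)\quad\text{for every bounded }G_j.\tag{3.4}$$

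Suppose that $J\ne\{k\}$. Let $G_j$ be lowest among the gaps other than $G_k$, so that $j\in J$, and use the notation $\zeta,U,\ell$ for this gap. No node with index in $\mathcal L\cup\mathcal R$ is adjacent to $G_k$. Hence these nodes satisfy the height assumptions of Lemma 3.1.

*Case $j>k$.* One of $j,j+1$ belongs to $\mathcal R$, so $\sum_{\mathcal R}U_i\ge\ell/4$. The intervals $(\zeta_{i-1},\zeta_{i+1})$, $i\in\mathcal L$, are disjoint and lie in $[\zeta_{j+1},\zeta_k]$. Thus $\sum_{\mathcal L}U_i<\ell/4$. It follows that $S_j(e)<0$, contradicting (3.3).

*Case $j<k$.* Put $\xi_i=\zeta_i-\zeta(y_k)$, so that
$$\xi_{j+1}<\dots<\xi_k<0<\xi_{k+1}<\dots<\xi_M<\xi_1<\dots<\xi_j.$$
Write $a=-\xi_{j+1}$, $b=\xi_j$ and $d=-\xi_k$. Then $\ell=a+b$. By (3.1), $S_k(\alpha)$ is a positive multiple of $\sum\alpha_iU_i/\xi_i^2$. Applying (3.3) at both $j$ and $k$, and using (2.5), we find
$$\sum_i\alpha_iU_i\Big(1-\frac{\theta^2}{\xi_i^2}\Big)\le0\qquad\text{for all }\theta\in\mathbb R\text{ and }\alpha\in\varepsilon+\mathbb R\sigma.\tag{3.5}$$

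We first show that $\xi_1>d$. Otherwise, take $\theta=\xi_1$ and $\alpha=\varepsilon+\sigma_k\sigma$. For $i\le k$ we have $\alpha_i\ge0$ and $|\xi_i|\ge\theta$. For $i>k$ we have $\alpha_i\le0$ and $0<\xi_i<\theta$. So every term in (3.5) is nonnegative, and the term $i=k+1$ is positive. This is impossible.

Thus $|\xi_i|>d$ for all $i<k$. Lemma 3.1(ii) gives $\sum_{\mathcal R}U_i\le(\xi_1-\xi_{k+1})/4<b/4$. Taking $\theta=d$ and $\alpha=2e$ in (3.5) removes the term $i=k$ and yields
$$\sum_{i\in\mathcal L}U_i\Big(1-\frac{d^2}{\xi_i^2}\Big)\le\sum_{i\in\mathcal R}U_i\Big(1-\frac{d^2}{\xi_i^2}\Big)<\frac b4\Big(1-\frac{d^2}{b^2}\Big).\tag{3.6}$$
All terms on the left are nonnegative, and one of $j,j+1$ belongs to $\mathcal L$.

If $j\in\mathcal L$, its term is at least $\frac\ell4(1-d^2/b^2)$, contradicting (3.6).

If $j+1\in\mathcal L$, then $j+2\le k$, and Lemma 3.1(iii) gives $d\le a-\ell/5$. Since $t-t^{3/2}\le4/27<1/5$ on $[0,1]$, we obtain $d/\ell\le(a/\ell)^{3/2}$, that is, $d^2/a^2\le a/\ell$. The term of $j+1$ is then at least $\frac\ell4(1-a/\ell)=b/4$. This again contradicts (3.6).

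Hence $J=\{k\}$, and (3.3) gives $S_k(\varepsilon)\ge0$. $\square$

## 4. THE LEAST LIPSCHITZ MODULUS

### 4.1. Lower bounds

**Theorem 4.1.** *In the periodic case, every set $X$ of $2m$ distinct points satisfies $B(X)\ge\Lambda_m$. The inequality is strict unless $X$ is equally spaced.*

*Proof.* Let $\omega^0$ vanish on $X$. Choose any highest gap as the base gap, and normalize its height to $1$. Assume that $B(X)\le\Lambda_m$, and let $\omega$ be any minimizer in Theorem 3.1. We show that
$$J\subset\{m\}\quad\text{and}\quad\beta(\omega)\ge\Lambda_m.\tag{4.1}$$

If $J=\emptyset$, then $1-\omega^2$ and $\omega'^2$ have the same $4m$ zeros. They are therefore proportional, and $\omega=\cos m(x-y_0)$.

Suppose that $J=\{k\}$, and translate so that $y_k=0$. Every zero of $\omega'$ is a double zero of $(1-\omega^2)\sin^2(x/2)$. Hence
$$(1-\omega^2)\sin^2(x/2)=\omega'^2H$$
for a real trigonometric polynomial $H$ of degree one, with $H(0)>0$. Comparing leading coefficients shows that the coefficient of $e^{ix}$ in $H$ is $-1/(4m^2)$, so $H$ is even. Near $0$, the analytic function $(\arcsin\omega)'=\pm\sin(x/2)/\sqrt H$ is odd. It follows that $\omega$ is even.

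This symmetry maps $x_{k-1},x_{k-3},\dots$ to $x_{k+2},x_{k+4},\dots$. So, for any positive symmetric weights $w_i$ on the nodes other than $x_k,x_{k+1}$, the difference $\sum_{\mathcal L}w_i-\sum_{\mathcal R}w_i$ has the sign of $|\mathcal L|-|\mathcal R|$. We use two such weights.

- For $w_i=u_i$, the difference is $-e_ku_k\ge0$ by (3.4).
- For $w_i=u_i(|\kappa'(x_k)|-|\kappa'(x_i)|)$, the difference is $-S_k(e)\le0$ by (3.4) and Theorem 3.1. These weights are positive because $x_k$ and $x_{k+1}$ are the nodes nearest to $0$.

Therefore $\lfloor k/2\rfloor=|\mathcal L|=|\mathcal R|=\lfloor(2m-k)/2\rfloor$, which forces $k=m$. The symmetry then preserves $G_0$, so $\omega$ is also even about $y_0$.

In both cases, translating so that $y_0=0$, we have $\omega(x)=P(\cos x)$ with $\deg P=m$. Moreover $P(\cos y_j)=(-1)^j$ for $0\le j<m$, and $P(c)=(-1)^m$ at some $c\le-1$, with $|P|\le1$ on $[c,1]$. Thus $P$ is $T_m$ transplanted to $[c,1]$.

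Let $R$ have degree at most $m-1$ and take the values $1,-1,1,\dots$ at the zeros of $P$, in decreasing order. Then $R(\cos x)\in\mathcal V$ has absolute value $1$ at every node. With $t_i=\cos\frac{(2i-1)\pi}{2m}$, Lagrange's formula and affine invariance give
$$\beta(\omega)\ge R(1)=\sum_{i=1}^m\frac1{|T_m'(t_i)|(1-t_i)}=\Lambda_m.$$
This proves (4.1).

Now $\Lambda_m\le\beta(\omega)\le\beta(\omega^0)\le B(X)\le\Lambda_m$. So $B(X)=\Lambda_m$, and $\omega^0$ is itself a minimizer and satisfies (4.1). This holds for every choice of a highest gap as the base gap. If $G_m$ were low, choosing $G_1$ as the base gap would give the low gap the index $m-1$, contrary to (4.1). Hence all heights are equal, and $X$ is equally spaced. $\square$

**Theorem 4.2.** *There is an absolute constant $C$ such that, in the algebraic case, every set $X\subset[-1,1]$ of $n+2$ distinct points satisfies $B(X)\ge\frac2\pi\log n-C$.*

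*Proof.* We may assume that $N$ is large. Choose a highest bounded gap as the base gap. By Theorem 3.1, it suffices to bound $\beta(\omega)$ when $v_0=1$ and all bounded gaps have height $1$, except possibly one that is lower. After an affine change, all zeros lie in $(-1,1)$ and $|\omega(\pm1)|=1$.

The trigonometric polynomial $g(\theta)=\omega(\cos\theta)$ has degree $N$ and norm $1$. The Bernstein–Szegő inequality (see [14], Thm. 1.4(ii)) states that
$$g'^2+N^2g^2\le N^2.\tag{4.2}$$
Let $0=\phi_0<\theta_1<\phi_1<\dots<\theta_N<\phi_N=\pi$ correspond to the endpoints, zeros and critical points of $\omega$. In this proof we index the nodes by the $\theta_i$.

By (4.2), all but at most two of the $2N$ consecutive differences are at least $\pi/(2N)$. Their sum is $\pi$, so
$$\Big|\theta_i-\frac{(2i-1)\pi}{2N}\Big|\le\frac\pi N,\qquad\Big|\phi_i-\frac{i\pi}N\Big|\le\frac\pi N.\tag{4.3}$$
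Inequality (4.2) also gives $u_i\ge w_i:=\sin\theta_i/N$.

Write $y_0=\cos\phi$ with $\phi=\phi_l$, $l\geq 1$. By reflection, assume that $\phi\le\pi/2$, so $l\le N/2+1$. Put $Z_i=1/(\cos\theta_i-\cos\phi)$. Lemma 2.2 yields
$$\beta(\omega)\ge\min_{c\in\mathbb R}\sum_iw_i|Z_i-c|.$$
By (4.3), the sum of the $w_i$ over the nodes in any interval $I\subset[-1,1]$ is $|I|/\pi+O(1/N)$, uniformly in $I$. The nodes with $|Z_i|>4$ lie in an interval of length $1/2$, so they carry less than half of the total weight. The minimum is attained at a weighted median of the $Z_i$, hence at some $|c|\le4$. As $\sum w_i\le1$,
$$\beta(\omega)\ge\sum_iw_i|Z_i|-4.$$

For $0<\theta<\pi$ and $0<\phi\le\pi/2$ we have, uniformly,
$$\frac{\sin\theta}{\cos\phi-\cos\theta}=\frac12\cot\frac{\theta-\phi}2+\frac12\cot\frac{\theta+\phi}2=\frac1{\theta-\phi}+\frac1{\theta+\phi}+O(1).$$
Moreover $\phi\ge l\pi/(2N)$, by (4.3) if $l\ge2$ and by (4.2) if $l=1$. Using (4.3) once more,
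$$\begin{aligned}\sum_iw_i|Z_i|&\ge\frac1\pi\sum_{i>l}\Big(\frac1{i-l+2}+\frac1{i+l+2}\Big)+\frac1\pi\sum_{i\le l}\frac1{l-i+3}-\frac l{N\phi}-O(1)\\&=\frac1\pi\Big(\log(N-l)+\log\frac{N+l}{2l}+\log l\Big)-O(1)\\&=\frac2\pi\log N-O(1).\qquad\square\end{aligned}$$

### 4.2. Upper bound and exact value

**Proposition 4.1** (*cf.* [3,6]). *In the periodic case, $\|Q_X\|\le\mu_n$ if $X$ is equally spaced.*

*Proof.* Take $X=\{i\pi/m\}$. By discrete orthogonality,
$$Q_Xf(x)=\frac1{2m}\sum_if(x_i)D(x-x_i),\qquad D(\theta)=\frac{\sin(m-\frac12)\theta}{\sin(\theta/2)}.$$
By symmetry and continuity, it suffices to bound $\frac1{2m}\sum_{i=0}^{2m-1}|D(\theta_i)|$ for $\theta_i=(\frac\pi2-\delta+i\pi)/m$ and $0\le\delta<\pi/2$.

The numbers
$$d_i:=(-1)^iD(\theta_i)=\cos\delta\cot(\theta_i/2)-\sin\delta$$
decrease with $i$ and have sum zero. Also $d_0>0>d_m$. The quantity to be bounded therefore equals
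$$F_k:=\frac1{2m}\Big(\sum_{i<k}d_i-\sum_{i\ge k}d_i\Big)=\frac1m\sum_{i<k}d_i$$
for some $1\le k\le m$.

*The value $k=1$.* We have $F_1\le\|D\|/m=2-1/m$. This is at most $\mu_n$, by $\mu_1=3/2$, $\Lambda_3=5/3$ and (1.1).

*The value $k=m$.* We have $F_m=\frac{\cos\delta}m\sum_{i<m}\csc\theta_i$. Put $a_s=(s+\frac12)\pi$. The partial fraction expansion of the cosecant gives
$$\frac{F_m}{\cos\delta}-\Lambda_m=\sum_{s\ge0}(-1)^{\lfloor s/m\rfloor}c_s,\qquad\sec\delta-1=\sum_{s\ge0}(-1)^sc_s,\qquad c_s=\frac{2\delta^2}{a_s(a_s^2-\delta^2)}.$$
The first series exceeds the second by at most
$$2\sum_{s\text{ odd}}c_s\le\frac{32\delta^2}{\pi^3}\sum_{\nu=3,7,11,\dots}\frac1{\nu^3-\nu}\le\frac{\delta^2}{20},$$
since the last sum is less than $0.047$. Using $\delta^2\cos\delta\le2(1-\cos\delta)$, we obtain
$$F_m\le\Lambda_m-A(1-\cos\delta),\qquad A:=\Lambda_m-1.1>0.\tag{4.4}$$
In particular $F_m\le\Lambda_m\le\mu_n$.

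*The values $k=m-r$ with $1\le r\le m-2$.* Put $\rho=r/m$. Since $\tan t\ge t$ on $[0,\pi/2)$,
$$F_k-F_m=\frac1m\sum_{l=1}^r\Big(\sin\delta-\cos\delta\,\tan\frac{(l-\frac12)\pi+\delta}{2m}\Big)\le\rho\sin\delta-\frac{\pi\rho^2}4\cos\delta.$$
By (4.4) and the Cauchy–Schwarz inequality, $F_k\le\Lambda_m$ provided that $\rho^2+(A-\pi\rho^2/4)^2\le A^2$. This condition is
$$A\ge\frac2\pi+\frac{\pi\rho^2}8.$$
It holds for $m\ge4$, by (1.1):

| | $m=4$ | $m=5,6$ | $m\ge7$ |
|---|---|---|---|
| lower bound on $A$ | $0.74$ | $0.88$ | $1.09$ |
| upper bound on $2/\pi+\pi\rho^2/8$ | $0.735$ | $0.82$ | $1.03$ |

There remains $m=3$, $k=2$. With $t=\theta_0+\pi/6$, we have $F_2=\frac23(\sin t+\sqrt3\sin2t)$. The inequality $\sin t\le\frac38+\frac23\sin^2t$ gives $F_2\le\frac23\big(\frac{17}{24}+\frac{\sqrt{28}}3\big)<\frac53$. $\square$

We can now prove the main result.

**Theorem 4.3.**

- (i) *In the periodic case, with $n\ge1$, every $h\in C(K)\setminus\mathcal V$ satisfies*
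$$\operatorname{lip}(h)\ge\mu_n.$$
*Equality holds if and only if $h-\Pi h$ has exactly $2n+2$ extreme points and they are equally spaced. In particular, it holds for $h(t)=\cos(n+1)t$.*
- (ii) *In the algebraic case, with $n\ge2$ and an absolute constant $C$,*
$$\frac2\pi\log n-C\le\inf_{h\in C(K)\setminus\mathcal V}\operatorname{lip}(h)\le\operatorname{lip}(T_{n+1})\le\frac2\pi\log(n+1)+1.$$

*Proof.* (i) We first show that $\|Q_X\|\ge\mu_n$ for every $X$, with strict inequality unless $X$ is equally spaced. For $n\ge2$, this follows from (2.1) and Theorem 4.1.

Let $n=1$, and put $w_i=u_i/\sum u_l$. Take the value $\sigma_i$ at $x_i$ and the values $-\sigma_l$ at the other nodes. By (2.2), $\lambda=2w_i-1$, so $\|Q_X\|\ge2-2w_i$. Thus $\|Q_X\|>3/2$ unless all $w_i$ equal $1/4$.

If they do, (2.2) applied to $\cos x$ and $\sin x$ shows that the nodes form a parallelogram inscribed in the circle. After a rotation, $X=\{\pm a,\pi\pm a\}$ with $0<a<\pi/2$. The data equal to $-1$ at $\pi+a$ and to $1$ at the other nodes have the image
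$$\frac12\Big(1+\frac{\cos x}{\cos a}+\frac{\sin x}{\sin a}\Big).$$
Its norm is $\frac12+\csc2a\ge\frac32$, with equality only for $a=\pi/4$. This settles $n=1$.

Lemma 2.1 now gives $\operatorname{lip}(h)\ge\mu_n$. If equality holds, every alternant is equally spaced. An additional extreme point could replace the neighboring point of the same sign in an alternant, producing one that is not equally spaced. So there is no additional extreme point. The converse follows from Lemma 2.1 and Proposition 4.1.

(ii) The lower bound follows from Lemma 2.1, (2.1) and Theorem 4.2. The function $T_m$ has best approximation $0$, and its set of extreme points is $X=\{\cos(i\pi/m):0\le i\le m\}$. Hence $\operatorname{lip}(T_m)=\|Q_X\|$. The substitution $t=\cos x$ identifies $Q_X$ with the restriction to even functions of the operator in Proposition 4.1. So $\|Q_X\|\le\Lambda_m$, and (1.1) completes the proof. $\square$

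Combining (2.1), Theorem 4.1 and Proposition 4.1 also gives the following counterpart, for one additional node, of the periodic theorem in [2].

**Corollary 4.1.** *For trigonometric polynomials of degree at most $n\ge2$, the least norming constant of a set of $2n+2$ points is $\Lambda_{n+1}$. It is attained exactly by the equally spaced sets.*

## 5. FINAL COMMENTS AND FURTHER RESEARCH

### 5.1. General convex programs

The gain over $1/L$ in Theorem 4.3 uses the structure of polynomial spaces. We close by determining the best bound that uses only $L$ and the norm of the decision space.

Consider the model of [4],
$$\operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\quad t\in T.$$
Here $x\in\mathbb R^d$, the set $T$ is compact metric, $f$ and the $g_t$ are finite convex functions, $(t,x)\mapsto g_t(x)$ is continuous, and $b\in C(T)$. Parameters are measured by $\max\{\|c\|,\|b\|_\infty\}$, and $\mathcal F^*$ is the optimal set mapping. ENC at $((\bar c,\bar b),\bar x)$ means that Slater's condition holds and that the KKT conditions cannot be satisfied with fewer than $d$ active indices.

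We use two consequences of ENC from [4], Theorem 2.1(iii) and (v). First, $\mathcal F^*$ is single-valued and Lipschitz near $(\bar c,\bar b)$. Second, there is a set $D$ of $d$ indices, active at $\bar x$, such that for all $x$ near $\bar x$,
$$(\partial f(x)+\bar c)\cap\operatorname{cone}\Big(\bigcup_{t\in D}-\partial g_t(x)\Big)\ne\emptyset.\tag{5.1}$$

Let $\Delta$ be the Banach–Mazur distance from $(\mathbb R^d,\|\cdot\|)$ to $\ell_\infty^d$, that is, the minimum of $\|A\|\,\|A^{-1}\|$ over isomorphisms $A$ between these spaces.

**Proposition 5.1.** *Assume that ENC holds at $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal F^*$, and that all $g_t$ are $L$-Lipschitz on a neighborhood of $\bar x$. Then*
$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)\ge\Delta/L.$$
*For every norm on $\mathbb R^d$, equality holds for some linear program satisfying ENC.*

*Proof.* For $x,x'$ near $\bar x$, put $\rho=\max_{t\in D}|g_t(x)-g_t(x')|$ and $\eta=L(\|x-\bar x\|+\|x'-\bar x\|)$. Define
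$$b_t=\max\{g_t(x),\,g_t(x')-\rho,\,\bar b_t-\eta\},\qquad b_t'=\max\{g_t(x)-\rho,\,g_t(x'),\,\bar b_t-\eta\}.$$
Both functions lie within $\eta$ of $\bar b$, and $\|b-b'\|_\infty\le\rho$. The points $x$ and $x'$ are feasible for $b$ and $b'$ respectively, with all indices of $D$ active. By (5.1) they are optimal.

Hence, for any $\gamma>\operatorname{lip}\mathcal F^*(\bar c,\bar b)$, the map $g_D=(g_t)_{t\in D}$ satisfies
$$\gamma^{-1}\|x-x'\|\le\|g_D(x)-g_D(x')\|_\infty\le L\|x-x'\|$$
near $\bar x$. Its derivative at any nearby point of differentiability shows that $\Delta\le\gamma L$.

For equality, choose a matrix $A$ attaining $\Delta$, with rows $a_1,\dots,a_d$. Take $f=0$, $g_i(x)=\langle a_i,x\rangle$ and $\bar c=-\sum a_i$. Then ENC holds, $L=\|A\|$, and $\mathcal F^*(c,b)=A^{-1}b$ for $c$ near $\bar c$. $\square$

### 5.2. Open questions

- Theorem 4.3(ii) does not identify the bounded term in the algebraic case. We do not know whether it converges, as it does for Lagrange interpolation [15], nor which alternants are optimal.
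- Step 4 in the proof of Theorem 3.1 relies on there being a single linear relation among the nodal values. Our argument does not decide whether equally spaced sets of more than $2n+2$ points minimize the norming constant.
- Our modulus lets both functions vary. With one of them fixed at a nonpolynomial $h$, Gehlen [9] proved that the pointwise Lipschitz constants of best algebraic approximation are unbounded in the degree. Our results do not determine their rate of growth.
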